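# Causal Order from a Non-Convex Risk Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two environments are shifted in opposite directions, the difference of their prediction risks is a saddle. Causal regularization removes the saddle by convexifying it. We ask what the saddle reveals about the causal system.

We consider acyclic linear models with uncorrelated shifts, which also act on the target, and arbitrary invariant hidden confounding. Each ordering of the $d$ variables defines its own convexification. The ordering explains the two second-moment matrices exactly when this convexification lies below their sum. If the risk difference is convex, all $d!$ orderings pass this test. Otherwise the test can be very restrictive: each ordering is compatible with exactly a fraction $2^{-d(d-1)/2}$ of the possible moment differences.

Above an explicit shift strength, we describe the compatible orderings graphically and obtain point identification on an open set of models. For a Wishart-distributed model whose shifts are no larger than its noise, the number of compatible orderings is $(1.6616\ldots+o(1))^d$. No increase in shift strength could lower this exponential rate.

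## 1 Introduction

Differences between environments can separate causal effects from hidden confounding, because an invariant confounding term cancels when second moments are subtracted. The causal Dantzig (Rothenhäusler et al., 2019) and causal regularization (Kania and Wit, 2022) use this to estimate the equation of a target that is not itself shifted. The backShift method (Rothenhäusler et al., 2015) allows uncorrelated shifts on all variables, but needs at least three environments. Identification from two environments has been obtained by excluding common shocks (Rigobon, 2003), by restricting the latent structure (Taeb et al., 2021), or by using higher moments (Kivva et al., 2025).

Berarducci et al. (2026) extend causal regularization to *non-aligned* environments, neither of which is more variable than the other in every direction. The risk difference is then non-convex. They restore convexity by taking the matrix absolute value of the difference of the Gram matrices. This step depends on the units of measurement, and it discards the signs of the eigenvalues.

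In this paper, we show that both features have a causal meaning. Extreme choices of units produce one convexification for each causal order. When the signs differ, some of these convexifications may require a negative noise variance, and the corresponding orders are refuted. Two environments can therefore determine causal directions from second moments, with no bound assumed on the confounding. Our main results measure how much they determine, both under strong shifts and in a typical model.

Positivity of an unobserved covariance matrix is a classical source of bounds, for instance in errors-in-variables regression (Klepper and Leamer, 1984). Kadison (1951) showed that incomparable symmetric matrices have no greatest lower bound. Stott (2016) parametrized their maximal lower bounds, which correspond to the convexifications used below. The signed Cholesky factorization is also known; see Khare and Vishwakarma (2025) for its geometry and the associated Wishart laws. To our knowledge, the resulting constraints on causal orders have not been studied.

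Section 2 characterizes the compatible orders and derives a computable certificate for causal directions. Section 3 contains the identification results. The proofs are in the appendices.

## 2 Compatible causal orders

### 2.1 Observed environments

Let $V=(X,Y)\in\mathbb R^d$ collect the $p=d-1$ covariates and the target. For $e\in\{1,2\}$, assume that $M_e=\mathbb E[V^e(V^e)^t]$ is positive definite, and put
$$M_+=M_1+M_2,\qquad M_\Delta=M_1-M_2 .$$
The pooled risk and the risk difference of a linear predictor $\beta$ are the quadratic forms of these matrices at $(\beta,-1)$. We assume throughout that $M_\Delta$ is nonsingular. We call the environments *aligned* if $M_\Delta$ is definite and *non-aligned* otherwise.

An *order* is a permutation $\pi$, where $\pi(i)$ is the position of variable $i$. A matrix $T$ is *$\pi$-triangular* if $T_{ij}=0$ whenever $\pi(i)<\pi(j)$.

**Definition 1 (Shift model and compatible order).** A shift model with order $\pi$ is a system
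$$V^e=BV^e+A^e+\varepsilon^e,\qquad e\in\{1,2\},$$
where $B$ is $\pi$-triangular with zero diagonal and
$$\mathbb E[\varepsilon^e(\varepsilon^e)^t]=\Omega,\qquad \mathbb E[A^e(A^e)^t]=\operatorname{diag}(a^e),\qquad \mathbb E[A^e(\varepsilon^e)^t]=0 .$$
The order $\pi$ is *compatible* if some shift model with this order has second moments $M_1$ and $M_2$.

The matrix $\Omega\succeq0$ is unrestricted, so any number of hidden confounders is allowed. Nonsingularity of $M_\Delta$ means that $a_i^1\ne a_i^2$ for every $i$. The unknown number $s_i=\operatorname{sgn}(a_i^1-a_i^2)$ is the *sign* of variable $i$. The row of $B$ belonging to $Y$ contains the causal parameter $\beta_{CP}$. For centered Gaussian data, a compatible order reproduces both distributions, so no method can exclude it.

### 2.2 Convexification along an order

A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

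**Definition 2 (Convexification).** A convexification of $M_\Delta$ is a matrix $P=FF^t$, where $M_\Delta=FSF^t$ and $S$ is a sign matrix.

The spectral decomposition gives the convexification $|M_\Delta|$. Berarducci et al. (2026) apply this operation to the covariate block. We apply it to the whole matrix, since our target is shifted too.

Gaussian elimination gives other convexifications. The leading principal minors of $M_\Delta$ in the order $\pi$ are all nonzero if and only if
$$M_\Delta=T_\pi S_\pi T_\pi^t$$
for a sign matrix $S_\pi$ and a $\pi$-triangular $T_\pi$ with positive diagonal. This factorization is unique. When it exists, we put $P_\pi=T_\pi T_\pi^t$.

**Proposition 1 (Orders as convexifications).**

1. *An order $\pi$ is compatible if and only if $P_\pi$ exists and*
$$P_\pi\preceq M_+ .\tag{1}$$
*Its coefficient matrix is then $B_\pi=I-\operatorname{diag}(T_\pi)T_\pi^{-1}$, and its signs are given by $S_\pi$.*
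2. *If $P_\pi$ exists and $U=\operatorname{diag}(u^{\pi(1)},\dots,u^{\pi(d)})$, then*
$$P_\pi=\lim_{u\downarrow0}\,U^{-1}\,|UM_\Delta U|\,U^{-1}.$$

Thus $P_\pi$ is the spectral convexification in units that make each variable negligible relative to its predecessors. The next lemma says when two orders share a convexification.

**Lemma 1.** *Let $P$ be a convexification and $J=PM_\Delta^{-1}$. Then $J$ is $\pi$-triangular if and only if $P_\pi$ exists and equals $P$. In that case $J=T_\pi S_\pi T_\pi^{-1}$.*

Both proofs are given in Appendix A.

A *run* of a compatible order is a maximal group of consecutive variables with the same sign. The diagonal block of $T_\pi S_\pi T_\pi^{-1}$ on a run is $\pm I$. By Lemma 1, permuting variables within runs leaves $P_\pi$ unchanged. If the runs have lengths $r_1,r_2,\dots$, the number $K$ of compatible orders therefore satisfies
$$K\ge\prod_k r_k!\tag{2}$$
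at every shift strength. Aligned environments have a single run, so all $d!$ orders are compatible with them.

### 2.3 Certifying a causal direction

Some consequences of (1) can be obtained without enumerating orders. The spectral convexification after whitening the pooled data is
$$P_0=M_+^{1/2}\,\big|M_+^{-1/2}M_\Delta M_+^{-1/2}\big|\,M_+^{1/2},\qquad J_0=P_0M_\Delta^{-1}.$$
For non-aligned environments, let $\lambda_-<1<\lambda_+$ be the eigenvalues of $M_2^{-1}M_1$ closest to one on either side. Define
$$\omega=\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}},\qquad \tau_{ij}=(\omega-1)\sqrt{(P_0)_{ii}(P_0^{-1})_{jj}}.$$

**Proposition 2 (Range of the admissible convexifications).** *For non-aligned environments, every convexification $P\preceq M_+$ satisfies*
$$\omega^{-1}P_0\preceq P\preceq\omega P_0,$$
*and $\omega$ cannot be decreased. Moreover, $|(PM_\Delta^{-1}-J_0)_{ij}|\le\tau_{ij}$ for all $i,j$, with strict inequality if $P\prec M_+$.*

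The proof is given in Appendix B. For $i\neq j$, we call the relation "$j$ before $i$" *certified* if $|(J_0)_{ij}|>\tau_{ij}$. By Lemma 1 and Proposition 2, a certified relation holds in every compatible order. In particular, $V_i$ is not a cause of $V_j$.

Proposition 2 also has a predictive reading. For the true order $\pi$, the matrix $(M_++\gamma P_\pi)/2$ is the second-moment matrix of the unseen environment with shift moments $(a^1+a^2+\gamma|a^1-a^2|)/2$. Replacing $P_\pi$ by $P_0$ gives the risk of every linear predictor in that environment within a factor $\omega$, for all $\gamma\ge0$.

### 2.4 Illustrative examples

**A non-aligned simulation.** In the non-aligned example of Berarducci et al. (2026), take $V=(X_1,X_2)$ and treat $Y$ as hidden. Their parameters give
$$M_+=\begin{pmatrix}12&-12\\-12&18\end{pmatrix},\qquad M_\Delta=\begin{pmatrix}10&-10\\-10&8\end{pmatrix}.$$
The convexifications with $X_1$ first and with $X_2$ first are, respectively,
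$$\begin{pmatrix}10&-10\\-10&12\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}15&-10\\-10&8\end{pmatrix}.$$
The first satisfies (1). The second does not, because $15>12$. Within Definition 1, these moments establish that $X_1$ causes $X_2$ with total effect $-1$, whatever the confounding.

**An exact threshold.** Let $X\to Y$ have coefficient $b\in(0,1)$, and let the centered noises have unit variances and correlation $r\in(-1,1)$. Take $a^1=(a,0)$ and $a^2=(0,a)$. For the reversed order $\pi$, the eigenvalues of $(I-B)(M_+-P_\pi)(I-B)^t$ are
$$2(1-r)-\frac{2ab}{1-b}\qquad\text{and}\qquad 2(1+r)+\frac{2ab}{1+b}.$$
The direction is identified exactly when $a>(1-r)(1-b)/b$. Some shift strength is necessary, but it can be smaller than the noise variance.

## 3 Identification from two environments

### 3.1 Strong shifts

Fix a shift model in which both signs occur. Put $C=(I-B)^{-1}$ and $S=\operatorname{diag}(s)$. Its convexification and the associated matrix $J$ are
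$$P=C\operatorname{diag}|a^1-a^2|\,C^t,\qquad J=CSC^{-1}.$$
Let $\kappa$ be the minimum of $|J_{ij}|/\sqrt{P_{ii}(P^{-1})_{jj}}$ over the nonzero off-diagonal entries of $J$. Set $\kappa=1$ if there are none.

**Theorem 1 (Identification under strong shifts).** *Suppose that, for some $\rho\ge6/\kappa$,*
$$\operatorname{diag}|a^1-a^2|\ \succeq\ \rho\,\big(\Omega+\operatorname{diag}(a^1\wedge a^2)\big),\tag{3}$$
*where $\wedge$ is the entrywise minimum. Then the following hold.*

1. *The relation "$j$ before $i$" is certified if and only if $J_{ij}\ne0$.*
2. *An order is compatible if and only if it respects all certified relations.*
3. *For almost all edge weights of a given graph, an off-diagonal entry $J_{ij}$ is nonzero exactly when there is a directed path from $j$ to $i$ whose first edge joins variables of opposite sign.*

**Corollary 1 (Point identification).** *Assume the hypotheses of Theorem 1.*

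1. *If $Y$ is the only variable with its sign, then $\beta_{CP}$ is identified.*
2. *If the graph has a directed path through all variables along which the signs alternate, then $B$ is identified.*

The proofs are given in Appendix C. Condition (3) is imposed only on the true model. Competing models may have any confounding and any shift strengths. The second case of the corollary covers a nonempty open set of parameters for every $d\ge2$: take a complete graph with generic weights, alternating signs and sufficiently large shifts.

In the first case, the regularization limit of Berarducci et al. (2026) differs from $\beta_{CP}$ whenever $Y$ has a child. Indeed, the gradient of the risk difference at $\beta_{CP}$ is $-2(a_Y^1-a_Y^2)C_{X,Y}$, which is then nonzero.

The theorem also gives a consistent estimator when $\Omega\succ0$. All the inequalities that decide certification are then strict, and $J_0$ and $\tau_{ij}$ are continuous in $(M_1,M_2)$. The sample moments therefore give the correct certified relations with probability tending to one. Sorting the variables accordingly and factorizing the sample version of $M_\Delta$ estimates every identified coefficient consistently.

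### 3.2 Typical shifts

We now drop (3). For a fixed order, the model has enough parameters to fill an open set of pairs $(M_1,M_2)$. The relative size of this set can be computed exactly.

**Theorem 2 (Volume of a causal order).** *Fix any $M_+\succ0$, and let $M_\Delta$ be uniform on $\{D:-M_+\prec D\prec M_+\}$. For every order $\pi$,*
$$\mathbb P(\pi\text{ is compatible})=2^{-d(d-1)/2}.$$
*Given compatibility, the signs are independent and uniform, and they are independent of $P_\pi$, which is uniform on $\{P:0\prec P\prec M_+\}$.*

The proof is given in Appendix D. A causal order thus imposes one bit of constraint per pair of variables. It also follows that the model can be falsified, since all orders together cover a fraction at most $d!\,2^{-d(d-1)/2}$ of the differences.

To study identification, we draw a model from this uniform law, with a Wishart distribution for $M_+$. Let $\mathcal W_d$ denote the Wishart law with $d+1$ degrees of freedom and identity scale. Its density on the positive definite cone is proportional to $e^{-\operatorname{tr}(\cdot)/2}$.

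**Definition 3 (Flat random model).** Fix the true order. Draw $P,Q\sim\mathcal W_d$ and a uniform sign matrix $S$, all independent. With $T$ the Cholesky factor of $P$ in the true order, set
$$M_+=P+Q,\qquad M_\Delta=TST^t .$$

Equivalently, $M_1$ and $M_2$ are independent draws from $\mathcal W_d$, conditioned on compatibility of the true order (Appendix D). The graph is complete and every pair of variables is confounded. Noise and shifts contribute equally to $\mathbb E M_e$, so the shifts are far from strong in the sense of (3). Nevertheless, the lower bound (2) is attained on the exponential scale.

**Theorem 3 (Identification in a typical model).** *In the flat random model, let $r_1,r_2,\dots$ be the run lengths of the true order. With probability tending to one as $d\to\infty$, the following hold.*

1. *In all but a fraction $o(1)$ of the compatible orders, one can delete $O(d/\log^2d)$ variables so that any two remaining variables from different true runs appear in their true order.*
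2. *The number $K$ of compatible orders satisfies $\log K=\sum_k\log r_k!+O(d/\log d)$.*

*Consequently, in probability,*
$$K^{1/d}\longrightarrow\prod_{k\ge1}k^{2^{-k}}=1.6616\ldots$$

The limit is Somos' constant. Of the roughly $d\log_2d$ bits needed to specify the causal order, the two environments leave about $0.73\,d$ undetermined. Two aligned environments leave all of them undetermined.

The proof is given in Appendix E. Reversing many pairs of opposite sign changes the convexification by a matrix of large nuclear norm. The noise matrix $Q$ has many small eigenvalues, and the probability that it absorbs such a change is much smaller than $1/d!$.

### 3.3 Computational cost

Under (3), a compatible order is found by linear algebra and sorting. In general the problem is hard.

**Proposition 3.** *Deciding whether rational matrices $M_1,M_2\succ0$ admit a compatible order is NP-complete, even if $M_\Delta$ has exactly one negative eigenvalue.*

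The proof, a reduction from subset sum, is given in Appendix F. With no negative eigenvalue the answer is always yes. Li (2026) uses subset sum for a different problem, concerning missing edges under targeted covariance changes.

### 3.4 Comparison with backShift

The backShift estimator solves the equations stating that $(I-B)(M_e-M_{e'})(I-B)^t$ is diagonal. Rothenhäusler et al. (2015, Corollary 2) show that the solution is never unique with two environments. Their model allows cycles, but acyclicity alone does not resolve the ambiguity: every $B_\pi$ solves the equations.

The equations do not use $\Omega\succeq0$. Inequality (1) is exactly this remaining information. It is empty for aligned environments. For non-aligned ones, it can select a single solution (Corollary 1), and in the flat model it reduces a factorial number of solutions to an exponential one (Theorem 3).

## 4 Conclusion

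A non-convex risk difference can refute causal orders, whereas a strictly convex one cannot. Variables of the same sign that are adjacent in the causal order can always be exchanged. Under strong shifts we determined all further ambiguity, and in the flat random model we showed that it is negligible on the exponential scale. For the design of two experiments, this favors shifting neighboring variables in different environments.

The results require uncorrelated shifts, invariant noise moments and a change in shift strength at every variable. Theorem 3 is asymptotic and concerns one particular law, whose small noise eigenvalues are used in the proof. We have not determined the corresponding count for well-conditioned noise.

## A Orders and convexifications

In the appendices we write $D=M_\Delta$ and $[k]=\{1,\dots,k\}$.

*Proof of Proposition 1, part 1.* In a shift model with order $\pi$, the matrix $C=(I-B)^{-1}$ is $\pi$-triangular with unit diagonal, and $M_e=C(\Omega+\operatorname{diag}a^e)C^t$. Uniqueness of the factorization gives $T_\pi=C\operatorname{diag}|a^1-a^2|^{1/2}$ and $S_\pi=\operatorname{diag}(s)$. Hence $B=B_\pi$ and
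$$M_+-P_\pi=2C\big(\Omega+\operatorname{diag}(a^1\wedge a^2)\big)C^t\succeq0.\tag{4}$$
Conversely, assume (1), and let $s_i=(S_\pi)_{ii}$. Take $B=B_\pi$ and
$$a_i^1=\tfrac{1+s_i}2(T_\pi)_{ii}^2,\qquad a_i^2=\tfrac{1-s_i}2(T_\pi)_{ii}^2,\qquad \Omega=\tfrac12(I-B)(M_+-P_\pi)(I-B)^t .$$
Independent centered Gaussian shifts and noise with these moments give second moments $(M_+\pm D)/2$. ∎

*Proof of Proposition 1, part 2.* Relabel so that $\pi$ is the identity, and write $D=TST^t$. Then $UDU=T_u(U^2S)T_u^t$, where $T_u=UTU^{-1}\to\operatorname{diag}(T)$. The $k$-th largest singular value of $UDU$ is therefore of exact order $u^{2k}$.

Write $UDU=W\Lambda W^t$, with $W$ orthogonal and the eigenvalues sorted by decreasing modulus. Put $F=U^{-1}W|\Lambda|^{1/2}$. Then
$$FF^t=U^{-1}|UDU|U^{-1},\qquad D=F\operatorname{sgn}(\Lambda)F^t,$$
and $F_{ik}=O(u^{k-i})$, $(F^{-t})_{ik}=O(u^{i-k})$.

The $k$-th columns $f$ of $F$ and $g$ of $F^{-t}$ satisfy $Dg=\pm f$. The entries $f_1,\dots,f_k$ and $g_{k+1},\dots,g_d$ are bounded. Since $D_{[k],[k]}$ is invertible, the first $k$ equations show that $g$ is bounded, and hence so is $f$. Thus $F$ is bounded and its limit points are lower triangular. By uniqueness, each limit point equals $T$ up to the signs of its columns. Hence $FF^t\to TT^t$. ∎

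*Proof of Lemma 1.* If $P=FF^t$ and $D=FSF^t$, then $J=FSF^{-1}$. Taking $F=T_\pi$ proves one direction and the formula.

For the other direction, note that $J^2=I$ and $D=JP$. Let $P=LL^t$ be the Cholesky factorization in the order $\pi$. If $J$ is $\pi$-triangular, then $L^{-1}DL^{-t}=L^{-1}JL$ is symmetric, is $\pi$-triangular, and squares to $I$. It is therefore a sign matrix, so $T_\pi=L$. ∎

## B Range of the admissible convexifications

*Proof of Proposition 2.* We have $P_0=\operatorname{sgn}(DM_+^{-1})D$, so the first claim is invariant under simultaneous congruence of all the matrices. Let $\lambda_i$ be the eigenvalues of $M_2^{-1}M_1$. Diagonalizing $M_1$ and $M_2$ together, we may assume
$$D=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad M_+=\operatorname{diag}\Big(\frac{\lambda_i+1}{|\lambda_i-1|}\Big),\qquad P_0=I.$$
The largest entries of $M_+$ in the two blocks are $\alpha_+=(\lambda_++1)/(\lambda_+-1)$ and $\alpha_-=(1+\lambda_-)/(1-\lambda_-)$.

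A convexification satisfies $PD^{-1}P=D$, which now reads $DPD=P^{-1}$. If $(x,y)$ is an eigenvector of $P$ with eigenvalue $\mu>1$, then $(x,-y)$ is one with eigenvalue $1/\mu$. These vectors are orthogonal, so we may take $\|x\|=\|y\|=1$. Compressing $P\preceq M_+$ to the span of $(x,0)$ and $(0,y)$ gives
$$\begin{pmatrix}c&h\\h&c\end{pmatrix}\preceq\begin{pmatrix}\alpha_+&0\\0&\alpha_-\end{pmatrix},\qquad c=\frac{\mu+\mu^{-1}}2,\quad h=\frac{\mu-\mu^{-1}}2 .$$
The difference has nonnegative determinant, and $c^2-h^2=1$. Hence
$$c\le\frac{1+\alpha_+\alpha_-}{\alpha_++\alpha_-}=\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}=\frac{\omega+\omega^{-1}}2 .$$
Thus $\mu\le\omega$, strictly if $P\prec M_+$. The spectrum of $P$ is closed under inversion, so it lies in $[\omega^{-1},\omega]$.

For sharpness, place the displayed $2\times2$ matrix, with $\mu=\omega$, on the coordinates of $\lambda_+$ and $\lambda_-$, and use the identity elsewhere. The result is a convexification, with $F=P^{1/2}$, and it lies below $M_+$.

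In the original coordinates, we have shown $\|P_0^{-1/2}(P-P_0)P_0^{-1/2}\|\le\omega-1$. The Cauchy–Schwarz inequality gives
$$\big|\big((P-P_0)D^{-1}\big)_{ij}\big|\le(\omega-1)\sqrt{(P_0)_{ii}\,(D^{-1}P_0D^{-1})_{jj}}=\tau_{ij},$$
because $D^{-1}P_0D^{-1}=P_0^{-1}$. The inequality is strict if $P\prec M_+$. ∎

## C Identification under strong shifts

*Proof of Theorem 1.* Write $P=TT^t$ and $D=TST^t$. Since $J=TST^{-1}$, Cauchy–Schwarz gives $\kappa\le1$, so $\rho\ge6$.

By (3) and (4), $M_+\preceq(1+2/\rho)P$. The matrix $D^{-1}M_+$ is similar to $ST^{-1}M_+T^{-t}$, so its eigenvalues $(\lambda_i+1)/(\lambda_i-1)$ have modulus at most $1+2/\rho$. It follows that $\lambda_+\ge1+\rho$ and $\lambda_-\le(1+\rho)^{-1}$, and hence $\omega\le1+2/\rho$. Proposition 2 now gives
$$\tau_{ij}\le(\omega-1)\,\omega\sqrt{P_{ii}(P^{-1})_{jj}}\le\tfrac49\,\kappa\sqrt{P_{ii}(P^{-1})_{jj}},\qquad |(J_0-J)_{ij}|\le\tau_{ij}.$$
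Let $i\ne j$. If $J_{ij}=0$, then $|(J_0)_{ij}|\le\tau_{ij}$. If $J_{ij}\ne0$, then $|J_{ij}|>2\tau_{ij}$, so $|(J_0)_{ij}|>\tau_{ij}$. This proves part 1.

Every compatible order respects the certified relations. Conversely, if $\pi$ respects them, then $J$ is $\pi$-triangular, and Lemma 1 gives $P_\pi=P\preceq M_+$. This proves part 2.

Finally, $J-S=C(BS-SB)$. For $i\ne j$, therefore,
$$J_{ij}=2s_j\sum_{k:\,s_k\ne s_j}C_{ik}B_{kj}.\tag{5}$$
The sum has one monomial in the edge weights for each path described in part 3, and these monomials are distinct. It is a nonzero polynomial exactly when such a path exists. ∎

*Proof of Corollary 1.* By the preceding proof, all compatible orders have the same matrix $J$. They also have the same signs, which form its diagonal.

If $Y$ is alone in its sign, then $(I+s_YJ)/2=Ce_Ye_Y^t(I-B)$ in every compatible model, where $e_Y$ is the coordinate vector of $Y$. Since $C_{YY}=1$, row $Y$ of this matrix equals row $Y$ of $I-B$.

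In the second case, label the variables along the path. By (5), $J_{j+1,j}=2s_jB_{j+1,j}\ne0$ for all $j<d$. Only one order is compatible, and it determines $B$. ∎

## D Volume of a causal order

*Proof of Theorem 2.* Take $\pi$ to be the identity. For a fixed sign matrix $S$, the map $T\mapsto D=TST^t$ is injective on lower triangular matrices with positive diagonal. For $i\ge j$ we have $D_{ij}=\sum_{k\le j}s_kT_{ik}T_{jk}$. If the entries are listed column by column, the Jacobian matrix is triangular. Its determinant has modulus $2^d\prod_jT_{jj}^{d+1-j}$, which does not depend on $S$.

Thus $D\mapsto P_\pi$ maps each of the $2^d$ sign classes bijectively onto the positive definite cone and preserves volume. These classes cover all symmetric matrices except a null set. By (1), the compatible differences have volume $2^dv$, where $v$ is the volume of $\{0\prec P\prec M_+\}$. The set $\{-M_+\prec D\prec M_+\}$ is the image of that set under $P\mapsto2P-M_+$, so it has volume $2^{d(d+1)/2}v$. This gives both the probability and the conditional law. ∎

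The same change of variables shows that, in the flat model with true order $\pi$, the pair $(M_+,D)$ has density
$$c_d\,e^{-\operatorname{tr}M_+/2}\,\mathbf 1\{\pi\text{ is compatible}\},\tag{6}$$
where $c_d$ does not depend on $\pi$.

## E Identification in a typical model

Throughout, $d$ is large, $\ell=\log d$, and $c,c'$ are positive absolute constants that may change between lines. The nuclear norm is $\|\cdot\|_1$. "With high probability" means with probability tending to one. We use three published results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- For $k\le d/2$, the $k$-th smallest singular value of a $d\times d$ standard Gaussian matrix is at most $c'k/\sqrt d$ with probability at least $1-c'e^{-ck^2}$ (Szarek, 1990).
- For $m\le n$, the smallest singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

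**Lemma 2.** *Let $Q\sim\mathcal W_d$. If $E$ is a fixed symmetric matrix with $|\operatorname{tr}E|\le2d\ell$ and $\|E\|_1\ge d^{1.45}$, then $\mathbb P(Q\succeq E)\le\exp(-cd^{1.1})$.*

*Proof.* Define $\phi(F)=\mathbb P(Q\succeq F,\ Q\succeq-F)$, and take $F=E/2$. Translating $Q$ by $F$ in its density gives
$$\mathbb P(Q\succeq E)=e^{-\operatorname{tr}E/4}\phi(F)\le e^{d\ell/2}\phi(F).$$
It suffices to show that $\phi(F)\le\exp(-cd^{1.1})$.

The function $\phi$ is even and invariant under orthogonal conjugation. It is log-concave by Prékopa's theorem. Hence $\phi(H)\ge\phi(F)$ for every $H$ in the convex hull $\mathcal K$ of the orthogonal conjugates of $\pm F$.

We claim that $\mathcal K$ contains every symmetric traceless $H$ with $\|H\|\le d^{0.45}/9$. Let $f_1\ge\dots\ge f_d$ be the eigenvalues of $F$, with median $\theta$, and put $g_i=(f_i-f_{d+1-i})/2$. Then $\operatorname{diag}(g)\in\mathcal K$ and $\|g\|_1=\sum_i|f_i-\theta|$. Since $d|\theta|\le\|g\|_1+|\operatorname{tr}F|$, we get
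$$\|F\|_1\le2\|g\|_1+|\operatorname{tr}F|,\qquad\text{so}\qquad \frac{\|g\|_1}{2d}\ge \frac{d^{0.45}}9 .$$
The partial sums of $g$ are concave, vanish at $0$ and $d$, and have maximum $\|g\|_1/2$. The $k$-th is therefore at least $\min(k,d-k)\|g\|_1/(2d)$. The $k$ largest eigenvalues of a traceless $H$ sum to at most $\min(k,d-k)\|H\|$. Thus $g$ majorizes the eigenvalues of $H$, which are then a convex combination of permutations of $g$. This proves the claim.

Let $\Gamma$ be a matrix from the Gaussian orthogonal ensemble with unit off-diagonal variances, independent of $Q$. Put
$$H=d^{-0.06}\big(\Gamma-d^{-1}\operatorname{tr}(\Gamma)I\big).$$
With probability at least $1/2$ we have $\|H\|\le6d^{0.44}$, and then $H\in\mathcal K$. Consequently $\phi(F)\le2\,\mathbb P(-Q\preceq H\preceq Q)$.

Set $k=\lceil d^{0.55}\rceil$. Let the columns of $W$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $Q$, and let $\mu$ be the largest of these eigenvalues. The matrix $Q$ is a rank-one perturbation of a square Wishart matrix. By interlacing and Szarek's bound, $\mu\le c'd^{0.1}$ outside an event of probability $c'e^{-ck^2}$.

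If $-Q\preceq H\preceq Q$, the squared Frobenius norm of $W^tHW$ is at most $k\mu^2$. Given $Q$, the entries of this matrix above the diagonal are independent $\mathcal N(0,d^{-0.12})$. A chi-square variable with $k(k-1)/2\asymp d^{1.1}$ degrees of freedom must then be at most $d^{0.12}k\mu^2\le c'd^{0.87}$. This has probability at most $e^{-ck^2}$. ∎

*Proof of Theorem 3.* Let the true order be the identity, and put $J=TST^{-1}$. By the Bartlett decomposition, the entries of $T$ are independent, with $T_{ii}^2\sim\chi^2_{d+2-i}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$.

**Step 1: most compatible orders move no variable far.** Call a compatible order $\pi$ *regular* if
$$\max_i\big|\,|D_{ii}|-(d-\pi(i))\big|\le d^{2/3}\qquad\text{and}\qquad|\operatorname{tr}P_\pi-d(d+1)|\le d\ell .$$
We have $D_{ii}=s_iT_{ii}^2+\sum_{k<i}s_kT_{ik}^2$ and $\operatorname{tr}P\sim\chi^2_{d(d+1)}$. By Bernstein's inequality, the true order is regular with high probability.

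We next use the standard planting argument. Suppose for a moment that the true order is drawn uniformly. By (6), its conditional law given $(M_+,D)$ is uniform on the compatible orders. The expected fraction of compatible orders that are not regular thus equals the probability that the true order is not regular, which is $o(1)$. This fraction is invariant under relabeling, so the conclusion also holds when the true order is the identity.

By Markov's inequality, it suffices to study regular orders. When the identity is regular, each of them satisfies
$$\max_i|\pi(i)-i|\le2d^{2/3},\qquad|\operatorname{tr}E_\pi|\le2d\ell,\qquad\text{where }E_\pi=P_\pi-P.\tag{7}$$

**Step 2: their convexifications are close to the true one.** The matrix $E_\pi$ is a function of $(T,S)$, so it is independent of $Q$. Compatibility means $Q\succeq E_\pi$. By Lemma 2 and a union bound over $d!$ orders, with high probability every regular order satisfies
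$$\|E_\pi\|_1\le d^{1.45}.\tag{8}$$

**Step 3: reversals of large entries of $J$ are confined to few variables.** Put $m=d-\lceil2d/\ell^2\rceil$, $n=d-\lceil d/\ell^2\rceil$ and $J_\pi=P_\pi D^{-1}$. By (7) and Lemma 1, the first $m$ rows of $J_\pi$ and of $J$ are supported in $[n]$. The identity $(J_\pi-J)D=E_\pi$ therefore restricts to
$$(J_\pi-J)_{[m],[n]}\,D_{[n],[n]}=(E_\pi)_{[m],[n]}.$$
Since $T$ is lower triangular, $\|(D_{[n],[n]})^{-1}\|\le1/\lambda_{\min}(P_{[n],[n]})$. The matrix $P_{[n],[n]}$ is Wishart with $d+1$ degrees of freedom. By the Davidson–Szarek bound, its smallest eigenvalue is at least $d/(16\ell^4)$ with high probability. With (8), this gives
$$\|(J_\pi-J)_{[m],[n]}\|_1\le16\,\ell^4d^{0.45}.\tag{9}$$

Call a pair $j<i\le m$ *reversed* if $\pi(i)<\pi(j)$, and *weak* if $|J_{ij}|<d^{-0.52}$. For a reversed pair, $(J_\pi)_{ij}=0$. The nuclear norm is at least the sum of the moduli of any entries lying in distinct rows and columns. By (9), a family of disjoint reversed pairs that are not weak has at most $16\,\ell^4d^{0.97}$ members.

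Let $\mathcal Z_\pi$ be the set of variables in a maximal such family. Then $|\mathcal Z_\pi|\le d^{0.98}$, and every reversed pair that avoids $\mathcal Z_\pi$ is weak.

**Step 4: weak pairs of opposite sign are rare.** The identity $JT=TS$ gives, for $i>j$,
$$J_{ij}=\frac1{T_{jj}}\Big((s_j-s_i)T_{ij}-\sum_{j<k<i}J_{ik}T_{kj}\Big).$$
Condition on $S$ and on the diagonal of $T$. With high probability, $\max_jT_{jj}\le2\sqrt d$. Reveal the other entries one at a time, in order of increasing $i-j$. The sum in the display is known before $T_{ij}$ is revealed, and $J_{ij}$ is known afterwards.

If $s_i\ne s_j$, then $J_{ij}$ is conditionally Gaussian with standard deviation at least $d^{-1/2}$. The pair is therefore weak with conditional probability at most $d^{-0.02}$. Hence any $q$ given pairs of opposite sign are all weak with probability at most $d^{-0.02q}$. The following events, which do not involve $\pi$, hold with high probability.

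(a) At most $d^{0.99}$ weak pairs of opposite sign have $i-j\le3\ell^4$. This follows from Markov's inequality.

(b) There are no 101 positive and 101 negative variables in $[m]$ such that all $101^2$ pairs between them are weak. The expected number of such configurations is at most $d^{202-0.02\cdot101^2}=d^{-2.02}$.

(c) Every run has length at most $2\ell$. This follows from a union bound, since the signs are independent and uniform.

**Step 5: the runs appear in their true order.** Fix a regular $\pi$. Group the runs contained in $[m]$ into consecutive blocks of $\lceil\ell^3\rceil$ runs. By (c), each block has at most $3\ell^4$ variables. Delete the variables outside complete blocks, the blocks that meet $\mathcal Z_\pi$, and the blocks that contain a weak pair of opposite sign. By (a) and Step 3, this removes $O(d/\ell^2)$ variables.

In a retained block, no pair of opposite sign is reversed. Consecutive runs have opposite signs, so $\pi$ keeps the runs of each retained block in their true order.

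Now delete the first and last 202 runs of every retained block. There are at most $d/\ell^3$ blocks, so this removes another $O(d/\ell^2)$ variables. Suppose that two remaining variables $j<i$ from different blocks are reversed. In $\pi$, the first 202 runs of the block of $i$ precede $i$, which precedes $j$, which precedes the last 202 runs of the block of $j$. Choose 101 positive variables from the former runs and 101 negative variables from the latter. All pairs between them are reversed and avoid $\mathcal Z_\pi$, so all are weak. This contradicts (b) and proves part 1.

**Step 6: counting.** A regular order is determined by the deleted variables, their positions, and the order of the remaining variables within each run. There are thus at most $d^{O(d/\ell^2)}\prod_kr_k!$ regular orders. Together with Step 1 and (2), this proves part 2.

The run lengths are independent, with $\mathbb P(r\ge k)=2^{1-k}$ and mean two, apart from the truncation of the last one. The law of large numbers gives
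$$\frac1d\sum_k\log r_k!\ \longrightarrow\ \frac12\,\mathbb E\log r!=\sum_{k\ge1}2^{-k}\log k .\qquad∎$$

## F Hardness of finding a compatible order

*Proof of Proposition 3.* Rational Gaussian elimination in a given order yields $D=L\Lambda L^t$, with $L$ unit triangular and $\Lambda$ diagonal. Then $P_\pi=L|\Lambda|L^t$, and (1) can be checked in polynomial time. The problem is therefore in NP.

Take positive integers $q=(q_1,\dots,q_p)$ and an integer $0\le r\le\sum_iq_i$. The subset sum problem asks whether $q^ty=r$ for some $y\in\{0,1\}^p$. With $d=p+1$, define
$$D=\begin{pmatrix}I_p&\mathbf 1\\\mathbf 1^t&-1\end{pmatrix},\qquad g=\begin{pmatrix}dq-r\mathbf 1\\r\end{pmatrix},\qquad M_2=\Big(gg^t+\frac I{2d^2}\Big)^{-1},\qquad M_1=M_2+D .$$
The matrix $D$ has exactly one negative eigenvalue, and all its principal minors are nonzero.

For $y\in[0,1]^p$, put $m=d-\mathbf 1^ty\in[1,d]$, $w=(y-\mathbf 1,1)$ and $v=Dw=(y,-m)$. Then $w^tDw\le-m$, with equality for binary $y$. Also $g^tv=d(q^ty-r)$ and $\|v\|^2<2d^2$. The vector $f=v/\sqrt{-w^tDw}$ therefore satisfies
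$$f^tM_2^{-1}f<1\ \text{ if }q^ty=r,\qquad f^tM_2^{-1}f>1\ \text{ if }y\text{ is binary and }q^ty\ne r.\tag{10}$$

We first check that the instance is valid. The matrix $D+ff^t$ is positive semidefinite, since it is obtained by eliminating the only negative direction of $D$. For the fractional solution $y=(r/\sum_iq_i)\mathbf 1$, (10) gives $ff^t\prec M_2$. Hence $M_1\succ D+ff^t\succeq0$.

Given an order $\pi$, let $y$ indicate the covariates placed after $Y$. Every binary $y$ arises in this way. The vector $w$ vanishes after $Y$, and $v$ vanishes before $Y$. Thus $T_\pi^tw=S_\pi T_\pi^{-1}v$ is a multiple of $e_Y$. It follows that $Y$ carries the negative sign and that its column in $T_\pi$ is $\pm f$. Therefore $P_\pi=D+2ff^t$, and (1) is equivalent to $ff^t\preceq M_2$. By (10), $\pi$ is compatible exactly when $q^ty=r$. ∎
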